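# A priori optimization: the limit theorems from one inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $n$ points be independent and uniform in the unit square, and let each require service independently with a fixed probability $p>0$. Bertsimas, Jaillet and Odoni determined the almost sure growth of the optimal *a priori* cost and of the re-optimization cost for the traveling salesman, spanning tree, vehicle routing and traveling salesman location problems. We give a short, self-contained proof of these results. It rests on one inequality, which bounds the cost of gluing together solutions on the pieces of an arbitrary partition. This inequality alone forces a strong law for a nonnegative Euclidean functional, so the proof needs no monotonicity, no estimate for deleting points and no concentration inequality. For vehicle routing with unit demands we treat both original regimes, $Q_n/\sqrt n\to0$ and $Q_n/\sqrt n\to\infty$. The second was printed as $Q_n=\Omega(\sqrt n)$, and we show that it cannot be read as a mere lower bound on $Q_n/\sqrt n$.

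**AMS Subject Classification.** 60D05, 60F15, 90C27

**Key words.** a priori optimization, probabilistic analysis, subadditive Euclidean functionals.

## Introduction

This paper concerns combinatorial optimization problems in which only a random subset of a known set of customers needs service. A planner can solve each instance afresh, which is called *re-optimization*. Alternatively, the planner can fix one *a priori* solution and adapt it to each instance by a simple rule. The main result of Bertsimas, Jaillet and Odoni (1989), hereafter BJO, is their theorem 3. It gives the almost sure asymptotics of the best *a priori* solution for four problems on random points. Their theorem 2 gives the corresponding asymptotics for re-optimization. We prove both, under the same numbers.

The standard limit theorems in this area need two kinds of geometric information. The first is that solutions on small sets can be joined cheaply. The second is that deleting points cannot raise the optimal cost by much. Joining is a direct construction, whereas deleting requires the repair of an unknown optimal solution. For trees the repair is a real issue: removing the center of an equilateral triangle of side 1 raises the length of the minimum spanning tree from $\sqrt3$ to $2$.

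Our point is that the second kind of information is unnecessary. We bound the cost of a sample from above by adding points to a slightly smaller sample. We bound it from below by adding points to *it* until it becomes a slightly larger sample. Both steps are instances of joining.

We now define the problems. Let $A$ be a finite set in the plane, and fix $0<p\le1$. The instance $S\subseteq A$ contains each point independently with probability $p$, and $E$ denotes the average over $S$. We write $L_{TSP}$, $L_{MST}$ and $L_{STEINER}$ for the lengths of a shortest tour, spanning tree and Euclidean Steiner tree. These vanish on sets of at most one point, and a tour of two points goes there and back. The re-optimization costs are $\Sigma_{TSP}(A)=E[L_{TSP}(S)]$, and likewise $\Sigma_{MST}(A)$ and $\Sigma_{STEINER}(A)$.

**The Probabilistic Traveling Salesman Problem**

For a cyclic order $\tau$ of $A$, let $L_\tau(S)$ be the length of the tour that visits $S$ in that order. Put $PTSP(A)=\min_\tau E[L_\tau(S)]$.

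**The Probabilistic Minimum Spanning Tree Problem**

For a spanning tree $T$ of $A$, let $L_T(S)$ be the length of the smallest subtree of $T$ containing $S$. Put $PMST(A)=\min_T E[L_T(S)]$.

**The Probabilistic Vehicle Routing Problem**

The depot is at the origin, and $r(x)$ is the distance from $x$ to it. Each point of $S$ has unit demand, and the vehicle has integer capacity $Q\ge1$. An *a priori* route is an order of $A$, traversed from the depot and back. Under method $a$ the vehicle passes through all of $A$. Under method $b$ it omits the points outside $S$.

After every $Q$ services the vehicle goes to the depot and then resumes its route. It may do so at once or on reaching the next demand; our proof covers both conventions. It also applies if several routes are allowed. The least expected lengths are $PVRP_a(A)$ and $PVRP_b(A)$. The expected length of an optimal set of trips chosen after seeing $S$ is $\Sigma_{VRP}(A)$.

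**The Traveling Salesman Facility Location Problem**

Here the server is based at a point $i\in A$, which belongs to every tour. The two costs are
$$\Sigma_{TSFLP}(A,i)=E[L_{TSP}(S\cup\{i\})],\qquad PTSFLP(A,i)=\min_\tau E[L_\tau(S\cup\{i\})].$$

Section 1 reviews earlier proofs and identifies what we take from them. Section 2 states a general limit theorem and two deterministic lemmas, and derives the theorems of BJO. Section 3 has some closing comments. The general theorem is proved in appendix A and the lemmas in appendix B.

## 1 Literature Review

Two lines of research bear on this paper.

*Limit theorems for Euclidean functionals.*

Beardwood, Halton and Hammersley (1959) proved the strong law for the TSP. Steele (1981) extended it to functionals that are subadditive over grids and monotone. Frieze and Pegden (2015) recall his theorem alongside a near-monotonicity condition, and apply it to further functionals by checking subadditivity. Rhee (1993) replaced monotonicity by the two-sided smoothness condition $|F(A\cup B)-F(A)|\le C\sqrt{|B|}$, and obtained complete convergence through concentration of measure. The books of Steele (1997) and Yukich (1998) describe this theory.

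Monotonicity, near-monotonicity and smoothness all limit the effect of deleting points. For the ordinary MST such a limit is usually derived from a bound on the degrees of an optimal tree [see for example Koo and Lee (2006)].

We keep Steele's Poisson sampling, his use of geometric subsequences and his second-moment recursion, a device which goes back to Kesten and Hammersley [see Hammersley (1974)]. The observation that subadditivity gives a square-root growth bound, and hence the easy half of smoothness, is due to Rhee. Our contribution is to show that this half suffices to complete Steele's argument, and that one gluing construction then handles all the problems of BJO.

*Probabilistic combinatorial optimization problems.*

Theorems 2 and 3 originate in the theses of Jaillet (1985) and Bertsimas (1988). Detailed treatments are in Bertsimas (1990) for the PMST and in Jaillet (1993) for the PTSP and the PMST.

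BJO prove theorem 3 for the PTSP by checking Steele's hypotheses. Their construction makes one representative in each cell permanently present, and we borrow it. They indicate the same route for the PMST. That route needs a supplement, since the triangle above shows that the PMST is not monotone when $p$ is near 1.

For theorem 2, BJO combine a Chernoff bound with the deterministic limit law, applied to all large subsets at once. This also needs a supplement, since a clustered subset has an atypically short tour. In our proof theorem 2 requires no separate limit argument, because averaging over $S$ preserves the gluing inequality.

The radial lower bound and the splitting of a tour into loads come from Haimovich and Rinnooy Kan (1985). The strip tour in appendix B is classical [Few (1955)]. We prove the versions that we use.

## 2 Asymptotics of re-optimization and *a priori* optimization

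Let $X_1,X_2,\ldots$ be independent and uniform in $[0,1]^2$, and let $X^{(n)}=\{X_1,\ldots,X_n\}$. A superscript $n$ denotes the value of a cost on $X^{(n)}$, with capacity $Q_n$ where relevant. We write $\mathbf E$ for expectation over random point sets, and put $\bar r=\mathbf E[r(X_1)]$.

Let $N(t)$ be a Poisson counting process of rate 1, independent of the $X_j$. Then $\Pi_t=X^{(N(t))}$ is a Poisson point process of intensity $t$ on the square.

A *Euclidean functional* is a measurable function $F\ge0$ on finite planar sets such that $F(x+\lambda A)=\lambda F(A)$ for all $x\in\mathbb R^2$ and $\lambda>0$. This identity forces $F(A)=0$ when $|A|\le1$. We say that $F$ has the *gluing property* if there is a constant $c$ such that
$$F(A)\le\sum_{j=1}^k\big(F(A_j)+c\,\operatorname{diam}A_j\big)+c\sqrt k \tag{1}$$
for every partition of a finite set $A\subset[0,1]^2$ into pieces $A_1,\ldots,A_k$. The pieces may be interlaced in any way. Empty pieces are allowed and have diameter 0.

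**Theorem 1**

*If a Euclidean functional $F$ has the gluing property, then $\beta_F=\lim_{t\to\infty}\mathbf E[F(\Pi_t)]/\sqrt t$ exists and is finite. With probability 1,*
$$\lim_{n\to\infty}F(X^{(n)})/\sqrt n=\beta_F.$$

The proof is in appendix A. The next two lemmas, proved in appendix B, contain all the geometry.

**Lemma 1**

*The costs $L_{TSP}$, $L_{MST}$, $L_{STEINER}$, $\Sigma_{TSP}$, $\Sigma_{MST}$, $\Sigma_{STEINER}$, $PTSP$ and $PMST$ are Euclidean functionals and satisfy (1) with $c=6/p$.*

**Lemma 2**

*Let $A\subset[0,1]^2$ have $n$ points, and put $R=\frac{2p}{Q}\sum_{x\in A}r(x)$. If $(V,F)$ is one of the pairs*
$$(\Sigma_{VRP},\Sigma_{TSP}),\qquad(PVRP_a,L_{TSP}),\qquad(PVRP_b,PTSP),$$
*evaluated on $A$, then*
$$R\le V\le R+3F+9,\qquad F\le V\le F+3+3n/Q. \tag{2}$$
*Moreover, for every $i\in A$,*
$$0\le\Sigma_{TSFLP}(A,i)-\Sigma_{TSP}(A)\le3,\qquad 0\le PTSFLP(A,i)-PTSP(A)\le3. \tag{3}$$

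Theorem 1 and lemma 1 give the classical strong laws for $L_{TSP}$, $L_{MST}$ and $L_{STEINER}$. Call their constants $\beta_{TSP}$, $\beta_{MST}$ and $\beta_{STEINER}$. We turn first to re-optimization.

**Theorem 2 (Bertsimas (1988), Jaillet (1985))**

*Fix $0<p\le1$. With probability 1,*
$$\frac{\Sigma^n_{TSP}}{\sqrt n}\to\beta_{TSP}\sqrt p,\qquad\frac{\Sigma^n_{MST}}{\sqrt n}\to\beta_{MST}\sqrt p,\qquad\frac{\Sigma^n_{STEINER}}{\sqrt n}\to\beta_{STEINER}\sqrt p,$$
$$\frac{Q_n\Sigma^n_{VRP}}{n}\to2p\bar r\quad\text{if }Q_n/\sqrt n\to0,$$
$$\frac{\Sigma^n_{VRP}}{\sqrt n}\to\beta_{TSP}\sqrt p\quad\text{if }Q_n/\sqrt n\to\infty,$$
$$\frac{\Sigma^n_{TSFLP}(i)}{\sqrt n}\to\beta_{TSP}\sqrt p\quad\text{uniformly in }i\in X^{(n)}.$$

**Proof**

Let $L$ be one of the three deterministic costs and $\Sigma$ its re-optimization cost. By lemma 1, theorem 1 applies to both. Keeping each point of $\Pi_t$ with probability $p$ produces a Poisson process of intensity $pt$. Hence $\mathbf E[\Sigma(\Pi_t)]=\mathbf E[L(\Pi_{pt})]$, and so $\beta_\Sigma=\beta_L\sqrt p$.

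For vehicle routing take $F=\Sigma_{TSP}$ in (2). Suppose $Q_n/\sqrt n\to0$, and multiply the first pair of inequalities by $Q_n/n$. The strong law of large numbers gives $Q_nR/n\to2p\bar r$. Also $Q_n(3F^n+9)/n\to0$, because $F^n=O(\sqrt n)$. If instead $Q_n/\sqrt n\to\infty$, the second pair gives $V^n-F^n=o(\sqrt n)$.

The last assertion follows from (3). □

The main theorem follows in the same way.

**Theorem 3 (Bertsimas (1988), Jaillet (1985))**

*Fix $0<p\le1$. There are constants $\beta_{TSP}(p)$ and $\beta_{MST}(p)$ such that, with probability 1,*
$$\frac{PTSP^n}{\sqrt n}\to\beta_{TSP}(p),\qquad\frac{PMST^n}{\sqrt n}\to\beta_{MST}(p),$$
$$\frac{Q_nPVRP_a^n}{n}\to2p\bar r,\qquad\frac{Q_nPVRP_b^n}{n}\to2p\bar r\qquad\text{if }Q_n/\sqrt n\to0,$$
$$\frac{PVRP_a^n}{\sqrt n}\to\beta_{TSP},\qquad\frac{PVRP_b^n}{\sqrt n}\to\beta_{TSP}(p)\qquad\text{if }Q_n/\sqrt n\to\infty,$$
$$\frac{PTSFLP^n(i)}{\sqrt n}\to\beta_{TSP}(p)\quad\text{uniformly in }i\in X^{(n)}.$$

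**Proof**

The first line is theorem 1 together with lemma 1. The next two lines follow from (2) exactly as in the preceding proof, with $F=L_{TSP}$ for method $a$ and $F=PTSP$ for method $b$. The last line follows from (3). □

BJO write the large-capacity condition as $Q_n=\Omega(\sqrt n)$. We have read it as $Q_n/\sqrt n\to\infty$, because their statements are false if the ratio is only required to be bounded below. Indeed, take $Q_n=\lceil\alpha\sqrt n\rceil$. Then (2) gives $\liminf V^n/\sqrt n\ge2p\bar r/\alpha$ for all three routing costs. For small $\alpha>0$ this exceeds each of the asserted limits.

## 3 Some Concluding Remarks

The proof uses only the elementary properties of Poisson processes, the variance of an average, and the ordinary strong law. It uses no structural property of an optimal tour or tree.

For the PTSP alone, which is monotone, the argument is a streamlined form of Steele's. The larger saving is in the theorem as a whole. The PMST needs no deletion estimate and becomes as easy as the PTSP. The deterministic and re-optimization laws come from the same inequality, so they need be neither quoted nor proved separately.

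We do not obtain complete convergence, which Rhee's method gives for smooth functionals and which theorems 2 and 3 do not assert. We also leave aside the numerical bounds on $\beta_{TSP}(p)$ that BJO quote from Jaillet (1985), and their conjecture that the *a priori* and re-optimization constants coincide.

## Appendix A: Proof of theorem 1

Put $C=3c$. We use (1) for two partitions. First, let $A\subseteq B\subset[0,1]^2$ with $d=|B\setminus A|\ge1$, and split $B$ into $A$ and $d$ single points. The error terms in (1) total at most $c\sqrt2+c\sqrt{d+1}\le C\sqrt d$. Therefore
$$F(B)\le F(A)+C\sqrt{|B\setminus A|}\qquad\text{whenever }A\subseteq B. \tag{4}$$
Second, split $A$ along the cells $D_1,\ldots,D_{m^2}$ of the $m\times m$ grid. Each cell has diameter $\sqrt2/m$, so
$$F(A)\le\sum_{j=1}^{m^2}F(A\cap D_j)+Cm. \tag{5}$$

For $t>0$ define
$$Y_t=\frac{F(\Pi_t)+2C}{\sqrt t},\qquad\mu(t)=\mathbf E[Y_t],\qquad v(t)=\operatorname{Var}Y_t.$$
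These moments are finite, since (4) with $A=\emptyset$ gives $F(\Pi_t)\le C\sqrt{N(t)}$.

The sets $\Pi_{m^2t}\cap D_j$, translated and enlarged by the factor $m$, are independent copies $\Pi^{(j)}_t$ of $\Pi_t$. For $m\ge2$ we have $Cm+2C\le2Cm$, so (5) gives
$$F(\Pi_{m^2t})+2C\le\frac1m\sum_{j=1}^{m^2}\big(F(\Pi_t^{(j)})+2C\big).$$
Dividing by $m\sqrt t$, we obtain
$$0\le Y_{m^2t}\le\frac1{m^2}\sum_{j=1}^{m^2}Y_t^{(j)}, \tag{6}$$
where the $Y^{(j)}_t$ are independent copies of $Y_t$.

**1. The means converge.** Fix $t$. For $u\ge4t$ let $m=\lfloor\sqrt{u/t}\rfloor$ and $s=m^2t\le u$. Apply (4) to $\Pi_s\subseteq\Pi_u$, and use $\mathbf E\sqrt{N(u)-N(s)}\le\sqrt{u-s}$. Together with (6) this gives
$$\mu(u)\le\mu(s)+C\sqrt{1-s/u}\le\mu(t)+C\sqrt{1-s/u}.$$
As $u\to\infty$ we have $s/u\to1$, so $\limsup_u\mu(u)\le\mu(t)$. Since $t$ was arbitrary, $\mu(u)\to\beta:=\inf_t\mu(t)$. This proves the first assertion, with $\beta_F=\beta$.

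**2. Convergence along geometric sequences.** Square (6) with $m=2$ and take expectations:
$$\mu(4t)^2+v(4t)\le\mu(t)^2+\tfrac14v(t).$$
In terms of $\Phi=\mu^2+v/4\ge0$, this reads
$$\tfrac34v(4t)\le\Phi(t)-\Phi(4t).$$
The right side telescopes, so $\sum_jv(4^jb)<\infty$ for every positive integer $b$. The series $\sum_j\big(Y_{4^jb}-\mu(4^jb)\big)^2$ thus has finite expectation, and its terms tend to zero almost surely. Hence, with probability 1,
$$\lim_{j\to\infty}Y_{4^jb}=\beta\qquad\text{for all positive integers }b. \tag{7}$$

**3. Filling the gaps by adding points.** Work on the event of probability 1 where (7) holds and $N(t)/t\to1$. Write $Z_n=F(X^{(n)})/\sqrt n$.

Fix a positive integer $K$. List the numbers $4^jb$ with $j\ge0$ and $K\le b<4K$ as $t_1<t_2<\cdots$. Then $t_{l+1}/t_l\le1+1/K$. Put $n_l=N(t_l)$. Only finitely many values of $b$ occur, so (7) gives $Z_{n_l}\to\beta$.

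For large $l$ and $n_l\le n\le n_{l+1}$, apply (4) to each of the inclusions
$$X^{(n_l)}\subseteq X^{(n)}\subseteq X^{(n_{l+1})}.$$
Dividing by $\sqrt n$ and using $F\ge0$, we get
$$Z_{n_{l+1}}-\epsilon_l\le Z_n\le Z_{n_l}+\epsilon_l,\qquad\epsilon_l=C\sqrt{n_{l+1}/n_l-1}.$$
Since $\limsup\epsilon_l\le C/\sqrt K$, it follows that $\limsup_n|Z_n-\beta|\le C/\sqrt K$. Letting $K\to\infty$ completes the proof. □

## Appendix B: Proofs of lemmas 1 and 2

By the triangle inequality, skipping stops never lengthens a closed walk. Adding a stop creates at most two new edges. Hence, for every cyclic order $\tau$ of a set $A$, every $S\subseteq A$ and every $a\in A$,
$$L_\tau(S)\le L_\tau(S\cup\{a\})\le L_\tau(S)+2\operatorname{diam}A. \tag{8}$$

**Proof of lemma 1**

Each of the eight costs is nonnegative, translation invariant and homogeneous of degree 1. Each is continuous in the positions of a fixed number of distinct points, and so is measurable. It remains to prove (1).

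**1. A short tour.** Any $k\ge1$ points of the unit square have a tour of length at most $6\sqrt k$. To see this, cut the square into $m=\lceil\sqrt k\rceil$ equal horizontal strips and traverse their midlines in alternating directions. Reach each point by a vertical round trip of length at most $1/m$, and finally return to the start. The total length is at most $m+1+k/m+\sqrt2\le6\sqrt k$.

**2. Making one point present.** If $f$ is an *a priori* tour or tree on $A$ and $a\in A$, then
$$E[L_f(S\cup\{a\})]\le E[L_f(S)]+\frac2p\operatorname{diam}A. \tag{9}$$
For a tour this follows from (8).

For a tree, list the vertices in breadth-first order from $a$. If $S$ is empty, both lengths are zero. Otherwise let $x$ be the first vertex of $S$ in the list. The subtree spanning $S$, together with the path from $a$ to $x$, connects $S\cup\{a\}$. All other vertices of this path precede $x$ in the list. So the path can have $h$ or more edges only if the first $h$ vertices of the list are absent. Its expected number of edges, counted as zero when $S$ is empty, is therefore at most $\sum_{h\ge1}(1-p)^h\le1/p$. Each edge has length at most $\operatorname{diam}A$, which proves (9).

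**3. Gluing.** We may discard empty pieces. Choose $a_j\in A_j$, and number the pieces so that the tour $a_1,\ldots,a_k,a_1$ has length at most $6\sqrt k$. Let $f_j$ be an optimal *a priori* solution on $A_j$. We build a solution $f$ on $A$ as follows.

- For trees, take the union of the $f_j$ and the path $a_1,\ldots,a_k$.
- For tours, write each $f_j$ as a list starting at $a_j$, and concatenate the lists.

In both cases, for every $S\subseteq A$,
$$L_f(S)\le\sum_{j=1}^kL_{f_j}\big((S\cap A_j)\cup\{a_j\}\big)+6\sqrt k. \tag{10}$$
For trees, the subtrees on the right and the path form a connected subgraph of $f$ containing $S$. For tours, go around the first subtour from $a_1$ back to $a_1$, move to $a_2$, and continue in this way, ending at $a_1$. Skipping stops in this walk gives the tour of $S$ in the order $f$.

Taking expectations in (10) and using (9) proves (1) for $PTSP$ and $PMST$ with $c=6/p$.

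**4. The other costs.** The case $p=1$ gives (1) for $L_{TSP}$ and $L_{MST}$ with $c=6$. The same holds for $L_{STEINER}$, since Steiner trees of the pieces together with the path $a_1,\ldots,a_k$ connect $A$.

Finally, let $L$ be any of these three costs. Apply (1) to the partition of $S$ into the sets $S\cap A_j$, bound $\operatorname{diam}(S\cap A_j)$ by $\operatorname{diam}A_j$, and average over $S$. This gives (1) for the re-optimization cost. □

**Proof of lemma 2**

**1. Lower bounds.** A trip from the depot that serves a nonempty set $B$ of at most $Q$ customers has length at least
$$2\max_{x\in B}r(x)\ge\frac2Q\sum_{x\in B}r(x).$$
Summing over trips and averaging over $S$ gives $V\ge R$.

Next, concatenate the trips and skip the depot and all repeated stops. Under re-optimization this leaves a tour of $S$. Under method $a$ it leaves a tour of $A$. Under method $b$ it leaves the tour of $S$ in an order of $A$ fixed in advance. In each case $V\ge F$.

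**2. Upper bounds.** Take an optimal tour in the definition of $F$, and insert the depot at one position in its order. For the two *a priori* problems these choices do not depend on $S$. Let $\ell$ be the length of the walk that the vehicle would follow on instance $S$ with unlimited capacity. The two edges at the depot total at most $2\sqrt2$, so $E[\ell]\le F+3$.

A return to the depot from a customer $x$ adds at most $2r(x)\le3$ to this walk, and there are at most $n/Q$ returns. Hence $V\le F+3+3n/Q$.

For the other bound, associate with a return from $x$ the block $B$ of $Q$ consecutive customers of $S$ that ends at $x$. Let $\ell_B$ be the length of the walk from the first customer of $B$ to $x$. The blocks occupy disjoint stretches of the walk. Since $r(x)\le r(y)+\ell_B$ for every $y\in B$, we have
$$2r(x)\le\frac2Q\sum_{y\in B}r(y)+2\ell_B.$$
The total distance traveled is therefore at most $3\ell+\frac2Q\sum_{y\in S}r(y)$. Averaging over $S$ gives $V\le R+3F+9$, and (2) is proved.

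**3. Facility location.** In (8) we have $2\operatorname{diam}A\le3$. Take $a=i$. Minimizing over $\tau$ and then averaging over $S$ gives the first part of (3). Averaging first and then minimizing gives the second. □
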